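# Sharp Sample Complexity for Bayesian Multiple Multivariate Distribution-Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression model of Nguyen, Ni and Mueller (2026), whose generalized likelihood compares a response distribution with a sliced Wasserstein barycenter of transformed predictors. They assume that the barycenter is stable and show that $n$ samples per distribution estimate the likelihood at rate $n^{-1/(2p^2)}$. This is $n^{-1/8}$ for the order $p=2$ used in practice. We remove the stability assumption and find the optimal exponents for $p=2$. If one marginal has bounded projected densities, the plug-in rate is $n^{-1/4}$, whatever the other marginals are. If the marginals also satisfy an isoperimetric inequality, the rate is $n^{-1/2}$. No estimator improves either exponent; the lower bound for $1/4$ uses a dimension and a number of marginals of order $\log n$. We also give dimension-free exponents for every $p>1$ and strengthen posterior consistency to a contraction rate for the excess risk.

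*Keywords:* Sliced Wasserstein Barycenter, Minimax Rate, Isoperimetry, Generalized Bayes

## 1 Introduction

We determine how accurately the generalized likelihood of *multiple multivariate distribution-distribution regression* (MDDR) can be estimated from samples. The model is due to Nguyen, Ni and Mueller (2026), cited below as NNM. Its fitted distribution is a sliced Wasserstein barycenter (SWB), so sampling error passes through an infinite-dimensional optimization problem before it reaches the likelihood. Theorem 1 of NNM handles this step by assuming a stability inequality. They derive that inequality from a growth condition, which they verify for $p=2$ when the averaged projected quantiles come from a single distribution, as for rescaled translates of one marginal.

We prove stability from conditions that can be checked on each marginal separately, and we obtain the following rates.

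| Hypothesis | $p=2$ | $p>1$ |
|---|---|---|
| Stability assumed (NNM) | $n^{-1/8}$ | $n^{-1/(2p^2)}$ |
| One marginal with bounded projected densities (Theorem 2a) | $n^{-1/4}$, optimal exponent | $n^{-\min\{1/4,\,1/(2p)\}}$ |
| The same, with isoperimetric marginals (Theorem 2b) | $n^{-1/2}$, optimal | $n^{-\min\{p/4,\,1/p\}}$ |
| Growth condition of NNM (Theorem 2c) | $n^{-1/4}$ | $n^{-1/(2p)}$ |

The parametric rate does not follow from a uniform bound on the objective, which loses a square root. We instead compare the sample problem with the population optimality condition at each quantile level. The remaining noise has mean $\mathcal O(1/n)$, and no regularity of the barycenter is needed. When the supports have gaps, the square root really is lost. We construct marginals for which moving mass $\epsilon$ shifts the barycenter by nearly $\sqrt\epsilon$.

The sliced Wasserstein (SW) distance and its barycenter go back to Rabin et al. (2012) and Bonneel et al. (2015). Manole et al. (2022), Nietert et al. (2022) and Tran (2026) study the estimation of SW distances between directly sampled distributions. For barycenters with a bounded number of atoms, Portales et al. (2025) bound the excess objective by $\mathcal O(n^{-1/2})$. Such a bound does not by itself locate the minimizer. Díaz Martín and Murphy (2026) give first-variation formulas and optimality certificates for the SWB.

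For unsliced barycenters, Carlier et al. (2024) pass from strong convexity along mixtures to Hölder stability, and then to statistical rates that deteriorate with the dimension. Proposition 1 and Theorem 2(a) follow that scheme. Our uniqueness statement is the sliced form of a classical strict convexity argument (Santambrogio, 2015, Chapter 7). The role of gaps and isoperimetry for a single univariate empirical measure is developed by Bobkov and Ledoux (2019).

Section 2 recalls the definitions. Section 3 states the results and specializes them to linear regression functions, and Section 4 lists what remains open. All proofs are in the Supplementary Materials.

Throughout, $d\ge2$, $p>1$, $q=\max\{p,2\}$ and $\underline p=\min\{p,2\}$. We write $\mathcal P(B_R)$ for the distributions on the closed centered ball of radius $R$ in $\mathbb R^d$, and $D=2R$. The law of $\theta^\top X$ for $X\sim F$ is $\theta\sharp F$, and $\mathbb E_\theta$ is the uniform average over the unit sphere. A univariate distribution $\nu$ has distribution function $V_\nu$ and left-continuous quantile function $Q_\nu$, with $Q_\nu(0):=Q_\nu(0+)$.

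## 2 Background

For $H,F\in\mathcal P(B_R)$,

$$
\mathrm{SW}_p^p(H,F)=\mathbb E_\theta\int_0^1|Q_{\theta\sharp H}-Q_{\theta\sharp F}|^p\,dt,\qquad 
\mathrm{SW}_1(H,F)=\mathbb E_\theta\int_{-R}^R|V_{\theta\sharp H}-V_{\theta\sharp F}|\,dx .
$$

Given marginals $F_1,\dots,F_K\in\mathcal P(B_R)$ and weights $\pi$ in the simplex $\Delta^K$, an SWB is a minimizer $\bar F$ of

$$
J(H)=\sum_{k=1}^K\pi_k\,\mathrm{SW}_p^p(H,F_k),\qquad H\in\mathcal P(B_R).
$$

As in NNM, the minimum is taken over $\mathcal P(B_R)$, where it is attained by weak compactness. Marginals of weight zero are ignored.

## 3 Rates for Multiple Multivariate Distribution-Distribution Regression

### 3.1 Model

In MDDR the marginals are push-forwards $F_k=f_{k,\phi_k}\sharp F_k^\circ$ of predictors $F_k^\circ$. For a response $G\in\mathcal P(B_R)$ and a learning rate $w>0$, the generalized likelihood (Bissiri et al., 2016) and its plug-in estimator are

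$$
\ell=\exp\{-w\,\mathrm{SW}_p^p(\bar F,G)\},\qquad \hat\ell=\exp\{-w\,\mathrm{SW}_p^p(\hat H,\hat G)\}.
$$

Here $\hat F_1,\dots,\hat F_K,\hat G$ are empirical distributions of at least $n$ i.i.d. draws each. The objective with marginals $\hat F_k$ is $\hat J$, and $\hat H$ is any measurably chosen minimizer of $\hat J$.

NNM prove $\mathbb E|\hat\ell-\ell|=\mathcal O(n^{-1/(2p^2)})$ under the assumption that

$$
\mathrm{SW}_p^p(\bar F,\bar F')\le\kappa\sum_k\pi_k\mathrm{SW}_p(F_k,F_k') \tag{1}
$$

for all marginals $F_k'$ and all their barycenters $\bar F'$. Every case in which they establish (1) satisfies, for some $\lambda'>0$,

$$
J(H)-J(\bar F)\ge\lambda'\,\mathrm{SW}_p^p(H,\bar F)\quad\text{for all }H\in\mathcal P(B_R). \tag{2}
$$

### 3.2 Likelihood Sample Complexity and Posterior Contraction

For a univariate $\nu$, let $M(\nu)\in(0,\infty]$ be the Lipschitz constant of $V_\nu$, and let

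$$
L(\nu)=\sup_{0<s<t<1}\frac{Q_\nu(t)-Q_\nu(s)}{\operatorname{logit}t-\operatorname{logit}s}.
$$

Thus $M$ bounds the density. The quantity $L$ is an inverse isoperimetric constant, and it is infinite if the support has a gap. Put

$$
M_k=\mathbb E_\theta M(\theta\sharp F_k),\qquad \bar L=\sum_k\pi_k\mathbb E_\theta L(\theta\sharp F_k),\qquad \lambda=c_p\sum_k\frac{\pi_k}{(DM_k)^{q-1}},
$$

where $c_p=\frac12p(p-1)D^{p-2}$ for $p\le2$ and $c_p=2^{2-p}$ for $p\ge2$. We have $\lambda>0$ as soon as one marginal of positive weight has $M_k<\infty$. The others may be discrete.

**Proposition 1.** *If a marginal of positive weight has no atoms, the SWB is unique. For arbitrary marginals and every $H\in\mathcal P(B_R)$,*

$$
J(H)-J(\bar F)\ge\lambda\,\mathrm{SW}_1^q(H,\bar F). \tag{3}
$$

*Consequently, every SWB $\bar F'$ of marginals $F_k'\in\mathcal P(B_R)$ with weights $\pi'$ satisfies*

$$
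\lambda\,\mathrm{SW}_1^q(\bar F,\bar F')\le2pD^{p-1}\sum_k\pi_k\mathrm{SW}_1(F_k,F_k')+2D^p\|\pi-\pi'\|_1. \tag{4}
$$

The proof is in Section A.2. Some hypothesis is unavoidable, because discrete marginals can have several barycenters (Section A.4, Step 1). Our main result is the following.

**Theorem 2.** *We have*

$$
\mathbb E\,\mathrm{SW}_1(\hat H,\bar F)\le\varepsilon_n,\qquad \mathbb E|\hat\ell-\ell|\le wpD^{p-1}\Big(\varepsilon_n+\frac{D}{2\sqrt n}\Big)
$$

*in each of the following cases.*

*(a) If $\lambda>0$, with $\varepsilon_n=(pD^p/\lambda)^{1/q}\,n^{-1/(2q)}$.*

*(b) If $\lambda>0$ and $\bar L<\infty$, with*

$$
\varepsilon_n=\Big(\frac{p(q-1)D^{q-1}\bar L^{\underline p-1}}{\lambda}\Big)^{1/q}n^{-\underline p/(2q)}+\frac D{\sqrt n}.
$$

*For $p=2$ this is $\varepsilon_n=\big(\sqrt{2D\bar L/\lambda}+D\big)\,n^{-1/2}$.*

*(c) If (2) holds, with $\varepsilon_n=(pD^p/\lambda')^{1/p}\,n^{-1/(2p)}$.*

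*If $\hat H$ minimizes $\hat J$ only up to an error $\zeta$, add $(\zeta/\lambda)^{1/q}$ to $\varepsilon_n$ in (a) and (b), and $(\zeta/\lambda')^{1/p}$ in (c).*

The proof is in Section A.3. The dimension and the number of marginals enter only through $\lambda$, $\lambda'$ and $\bar L$. Part (c) is a short argument, which multiplies the exponent of NNM by $p$ wherever they verify (1).

We next show that (a) and (b) are sharp for $p=2$. For a class $\mathcal C$ of tuples $(F_1,\dots,F_K,G)$, let $\mathfrak M_n(\mathcal C)=\inf_T\sup_{\mathcal C}\mathbb E|T-\ell|$. The estimator $T$ receives independent samples of size $n$ from the marginals, and it knows $\pi$ and $G$ exactly.

**Theorem 3.** *Let $p=2$.*

*(a) Fix $d,K,\pi$, and let $\mathcal C$ be the class with $\max_kM_k\le d/R$ and $\bar L\le D$. Then $\mathfrak M_n(\mathcal C)\ge c_{d,K,w,R}\,n^{-1/2}$.*

*(b) There is an absolute constant $C$ with the following property. For every large $n$ there are $d,K\le C\log n$ such that, with equal weights, the class $\mathcal C$ defined by $\lambda\ge(\log n)^{-C}$ satisfies*

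$$
\mathfrak M_n(\mathcal C)\ge c_{w,R}\,n^{-1/4}(\log n)^{-C}.
$$

The proof is in Section A.4. Together with Theorem 2(a), it shows that the minimax risk in (b) is $n^{-1/4}$ up to logarithmic factors. Without a further hypothesis, therefore, no exponent above $1/4$ is possible, even with a constant polynomial in $d$, $K$ and $1/\lambda$.

We turn to the posterior. Let $N$ units $(F^\circ_{i1},\dots,F^\circ_{iK},G_i)$, together with their samples, be i.i.d. Write $\vartheta=(\phi,\pi)\in\Theta$ and $\mathcal R(\vartheta)=\mathbb E\,\mathrm{SW}_p^p(\bar F_1(\vartheta),G_1)$, where $\bar F_i(\vartheta)$ is the fitted barycenter of unit $i$. The posterior $\hat p_N^{(n)}$ has density proportional to $\prod_i\hat\ell_i(\vartheta)$ with respect to the prior.

**Assumption 1 (Parametrization).** $\Theta$ is a compact subset of a Euclidean space. On the supports of the predictors, $f_{k,\phi_k}(x)$ lies in $B_R$ and is Lipschitz in $\phi_k$, uniformly in $x$.

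**Assumption 2 (Nondegeneracy).** There is $\lambda_0>0$ such that, almost surely, $\lambda\ge\lambda_0$ for all $\vartheta$.

By (4), $\mathcal R$ is then continuous and attains its minimum $\mathcal R^\star$.

**Assumption 3 (Prior mass).** There are $a,c>0$ and a minimizer $\vartheta_0$ such that the ball of radius $\delta\le1$ around $\vartheta_0$ has prior mass at least $c\delta^a$.

**Theorem 4.** *Under Assumptions 1–3, let $r_n=n^{-1/(2q)}$. If $\bar L$ is also bounded uniformly over units and parameters, let $r_n=n^{-\underline p/(2q)}$. There is $C<\infty$ such that, for every sequence $n=n_N$,*

$$
\hat p_N^{(n)}\Big(\mathcal R(\vartheta)-\mathcal R^\star>C\big\{\sqrt{\log N/N}+r_n\big\}\Big)\to0\quad\text{almost surely as }N\to\infty.
$$

*The same holds with $r_n=0$ if the distributions are observed exactly.*

The proof is in Section A.5. This is a quantitative counterpart of Theorems 2 and 3 of NNM. For $p=2$ and bounded $\bar L$, taking $n\ge N/\log N$ gives the same bound as exact observation.

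### 3.3 The Linear Model

The hypotheses are easy to check for the regression functions $f_k(x)=A_kx+b_k$ used by NNM. A distribution $F$ satisfies Cheeger's inequality with constant $\iota>0$ if

$$
\liminf_{\delta\downarrow0}\frac{F(E^\delta)-F(E)}{\delta}\ge\iota\min\{F(E),1-F(E)\}
$$

for all Borel sets $E$, where $E^\delta$ is the $\delta$-neighborhood of $E$.

**Proposition 5.** *Let $F_k=f_k\sharp F_k^\circ\in\mathcal P(B_R)$.*

*(a) If all predictors have Lebesgue densities, the SWB is unique for every value of the parameters.*

*(b) If all projections of $F_k^\circ$ on unit vectors have densities at most $M_0$, then $M_k\le2M_0\sqrt d/s_2(A_k)$, where $s_2$ is the second largest singular value.*

*(c) If the predictors are log-concave, then $\bar L\le D$. If they satisfy Cheeger's inequality with constant $\iota$, then $\bar L\le\sum_k\pi_k\operatorname{Lip}(f_k)/\iota$. The latter bound also holds for nonlinear $f_k$.*

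The proof is in Section A.6. Part (a) verifies the uniqueness assumed in the consistency theorems of NNM. For $p=2$, parts (b) and (c) give the parametric rate for compactly supported predictors with log-concave densities, provided one matrix of positive weight has rank at least two. The predictors may have much lower dimension than the response.

## 4 Conclusion

For $p=2$, one marginal with bounded projected densities gives the rate $n^{-1/4}$ for the MDDR likelihood, and isoperimetry raises it to $n^{-1/2}$. The plug-in estimator attains both optimal exponents without knowing which case it faces.

Three questions remain. We do not know the optimal exponents for $p\ne2$. Our $n^{-1/4}$ lower bound lets $d$, $K$ and $1/\lambda$ grow polylogarithmically, so it does not settle the rate when all three are fixed. Finally, we claim no improvement for marginals known to satisfy only (1) and none of the hypotheses of Theorem 2.

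# Supplementary Materials

## A Proofs

### A.1 Preliminaries

Let $h(z)=|z|^p$. As in NNM, the bound $|h'|\le pD^{p-1}$ on $[-D,D]$ gives

$$
|\mathrm{SW}_p^p(H,F)-\mathrm{SW}_p^p(H',F')|\le pD^{p-1}\{\mathrm{SW}_1(H,H')+\mathrm{SW}_1(F,F')\}. \tag{5}
$$

We also have

$$
\mathbb E\,\mathrm{SW}_1(F,\hat F)\le\frac D{2\sqrt n},\qquad \mathbb E\|V_{\hat\nu}-V_\nu\|_\infty\le\frac1{\sqrt n}. \tag{6}
$$

The first bound follows from the binomial variance. For the second, the inequality $\mathbb P(\|V_{\hat\nu}-V_\nu\|_\infty>t)\le2e^{-2nt^2}$ (Massart, 1990) bounds the second moment by $1/n$.

For $a,y\in[-R,R]$ we have $h(y-a)=h(y-R)+\int_a^Rh'(y-x)\,dx$. Also, $Q_\mu(t)\le x$ if and only if $t\le V_\mu(x)$. By Fubini's theorem, distributions $\mu,\mu',\nu$ on $[-R,R]$ therefore satisfy

$$
W_p^p(\mu',\nu)-W_p^p(\mu,\nu)=\int_{-R}^R\int_{V_\mu(x)}^{V_{\mu'}(x)}h'(Q_\nu(t)-x)\,dt\,dx, \tag{7}
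$$

where $W_p^p(\mu,\nu)=\int_0^1h(Q_\nu-Q_\mu)\,dt$.

For $x,y\in[-R,R]$ and $v\in[0,1]$, define the nonnegative quantity

$$
\Gamma_\nu(v;x,y)=\int_y^Rh''(z-x)\,(v-V_\nu(z))_+\,dz+\int_{-R}^yh''(z-x)\,(V_\nu(z)-v)_+\,dz .
$$

Since $p>1$, $h''$ is locally integrable. Hence $\Gamma_\nu$ is Lipschitz in $v$, and for almost every $v$,

$$
\partial_v\Gamma_\nu(v;x,y)=h'(Q_\nu(v)-x)-h'(y-x). \tag{8}
$$

### A.2 Proof of Proposition 1

Fix a minimizer $\bar F$ of $J$ and any $H\in\mathcal P(B_R)$. We use the following functions of $(\theta,x)$:

$$
u=V_{\theta\sharp\bar F}(x),\qquad v=V_{\theta\sharp H}(x),\qquad 
y_k=\begin{cases}Q_{\theta\sharp F_k}(u+)&\text{if }v>u,\\ Q_{\theta\sharp F_k}(u)&\text{if }v\le u.\end{cases}
$$

In both cases,

$$
V_{\theta\sharp F_k}(z)\le u\ \text{ for }z<y_k,\qquad V_{\theta\sharp F_k}(z)\ge u\ \text{ for }z>y_k. \tag{9}
$$

Let $J'$ be the objective with weights $\pi$ and arbitrary marginals $F_k'\in\mathcal P(B_R)$.

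**Lemma 1.** *We have*

$$
J'(H)-J'(\bar F)\ge\sum_k\pi_k\,\mathbb E_\theta\int_{-R}^R\big\{\Gamma_{\theta\sharp F_k'}(v;x,y_k)-\Gamma_{\theta\sharp F_k'}(u;x,y_k)\big\}\,dx .
$$

*The subtracted term vanishes when $F_k'=F_k$.*

*Proof.* The right derivative of $\tau\mapsto J((1-\tau)\bar F+\tau H)$ at zero is nonnegative. By (7) and bounded convergence, this says

$$
\sum_k\pi_k\,\mathbb E_\theta\int_{-R}^R(v-u)\,h'(y_k-x)\,dx\ge0 .
$$

Express $J'(H)-J'(\bar F)$ by (7), subtract this nonnegative quantity, and apply (8). The last claim follows from (9). ∎

**Lemma 2.** *With $\epsilon_k=\mathbb E_\theta\|V_{\theta\sharp F_k'}-V_{\theta\sharp F_k}\|_\infty$,*

$$
\mathbb E_\theta\int_{-R}^R\Gamma_{\theta\sharp F_k'}(v;x,y_k)\,dx\ge\frac{c_p}{(DM_k)^{q-1}}\big(\mathrm{SW}_1(H,\bar F)-D\epsilon_k\big)_+^q .
$$

*Proof.* We may assume $M_k<\infty$. Fix $\theta$ with $M=M(\theta\sharp F_k)<\infty$. Write $V=V_{\theta\sharp F_k}$ and

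$$
\Delta=\big(|v-u|-\|V_{\theta\sharp F_k'}-V\|_\infty\big)_+ .
$$

By (9) and continuity, $V(y_k)=u$. Suppose $v>u$. Since $\Delta\le1-u\le M(R-y_k)$, the interval $[y_k,y_k+\Delta/M]$ lies in $[-R,R]$. Thus

$$
\Gamma_{\theta\sharp F_k'}(v;x,y_k)\ge\int_0^{\Delta/M}h''(y_k+s-x)(\Delta-Ms)\,ds
=M\int_0^{\Delta/M}\{h'(y_k+s-x)-h'(y_k-x)\}\,ds .
$$

The increment of $h'$ is at least $p(p-1)D^{p-2}s$ if $p\le2$, and at least $p2^{2-p}s^{p-1}$ if $p\ge2$. So the right side is at least $c_p\Delta^qM^{1-q}$. The case $v<u$ is symmetric, using $V(-R)=0$.

Hölder's inequality gives

$$
\Big(\mathbb E_\theta\int\Delta\,dx\Big)^q\le(DM_k)^{q-1}\,\mathbb E_\theta\int\Delta^qM^{1-q}\,dx .
$$

Finally, $\mathbb E_\theta\int\Delta\,dx\ge(\mathrm{SW}_1(H,\bar F)-D\epsilon_k)_+$. ∎

The two lemmas with $F_k'=F_k$ give (3). If $J'$ now denotes the objective with marginals $F_k'$ and weights $\pi'$, then $J(\bar F')-J(\bar F)\le2\sup|J-J'|$. Hence (4) follows from (3) and (5).

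For uniqueness, suppose $F_k$ has no atoms. Independent $X,X'\sim F_k$ are almost surely distinct, so $\mathbb E_\theta\mathbb P(\theta^\top X=\theta^\top X')=0$. For almost every $\theta$, the function $V_{\theta\sharp F_k}$ is therefore continuous and equals $u$ at $y_k$. This forces $\Gamma_{\theta\sharp F_k}(v;x,y_k)>0$ whenever $v\ne u$. By Lemma 1, $J(H)>J(\bar F)$ unless $\mathrm{SW}_1(H,\bar F)=0$, that is, unless $H=\bar F$. ∎

### A.3 Proof of Theorem 2

The next lemma bounds the subtracted term in Lemma 1. The bound does not depend on $u$, which is why nothing needs to be known about $\bar F$.

**Lemma 3.** *Let $\nu$ be supported in $[-R,R]$ with $L=L(\nu)<\infty$, and let $\hat\nu$ be the empirical distribution of $n'\ge n$ draws. For all $u\in[0,1]$ and $x\in[-R,R]$,*

$$
\mathbb E\,\Gamma_{\hat\nu}(u;x,Q_\nu(u))\le p(q-1)D^{q-2}L^{\underline p-1}n^{-\underline p/2}.
$$

*Proof.* Let $n'X_s\sim\mathrm{Binomial}(n',s)$. Put $\beta(s)=\mathbb E(u-X_s)_+$ for $s\ge u$ and $\beta(s)=\mathbb E(X_s-u)_+$ for $s\le u$. The two definitions agree at $s=u$. Moreover $\beta(0)=\beta(1)=0$ and $\beta(s)\le\mathbb E|X_s-s|\le1/(2\sqrt n)$. As in (9), $V_\nu\le u$ to the left of $Q_\nu(u)$ and $V_\nu\ge u$ to its right. Hence

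$$
\mathbb E\,\Gamma_{\hat\nu}(u;x,Q_\nu(u))=\int_{-R}^Rh''(z-x)\,\beta(V_\nu(z))\,dz. \tag{10}
$$

Differentiating the binomial probabilities gives, for any set $E$,

$$
\frac{d}{ds}\mathbb P(X_s\in E)=\frac{n'}{s(1-s)}\mathbb E\big[(X_s-s)\mathbf 1\{X_s\in E\}\big].
$$

For $s\ge u$ we have $\beta(s)\le\mathbb E[(s-X_s)\mathbf 1\{X_s<u\}]$. For $s\le u$ we have $\beta(s)\le\mathbb E[(X_s-s)\mathbf 1\{X_s>u\}]$. Integrating on the two sides of $u$ yields

$$
\int_0^1\frac{\beta(s)}{s(1-s)}\,ds\le\frac{\mathbb P(X_u<u)+\mathbb P(X_u>u)}{n'}\le\frac1n .
$$

For $0<s<t<1$, the set $\{z:s\le V_\nu(z)<t\}$ has length $Q_\nu(t)-Q_\nu(s)$. On $(0,1)$, the image of Lebesgue measure under $V_\nu$ is thus at most $L\,ds/\{s(1-s)\}$. It follows that

$$
\int_{-R}^R\beta(V_\nu(z))\,dz\le L/n .
$$

For $p\ge2$, insert $h''\le p(p-1)D^{p-2}$ in (10). For $p<2$, $h''(z)$ decreases in $|z|$. Among nonnegative functions bounded by $1/(2\sqrt n)$ with integral at most $L/n$, the integral against $h''(\cdot-x)$ is largest for $(2\sqrt n)^{-1}\mathbf 1\{|z-x|\le L/\sqrt n\}$. Its value is $pL^{p-1}n^{-p/2}$. ∎

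In cases (a) and (b) we construct a random variable $Y$ with $\mathbb EY\le\varepsilon_n$ such that, simultaneously for all $\zeta\ge0$ and all $H$ with $\hat J(H)\le\min\hat J+\zeta$,

$$
\mathrm{SW}_1(H,\bar F)\le Y+(\zeta/\lambda)^{1/q}. \tag{11}
$$

*Case (a).* By (5),

$$
J(H)-J(\bar F)\le Z+\zeta,\qquad Z=2pD^{p-1}\sum_k\pi_k\mathrm{SW}_1(F_k,\hat F_k).
$$

By (6), $\mathbb EZ\le pD^p/\sqrt n$. Take $Y=(Z/\lambda)^{1/q}$, and use (3) and Jensen's inequality.

*Case (b).* For almost every $\theta$, each $Q_{\theta\sharp F_k}$ is continuous on $(0,1)$. So $y_k=Q_{\theta\sharp F_k}(u)$ depends neither on $H$ nor on the sample. Put

$$
Z=\sum_k\pi_k\,\mathbb E_\theta\int_{-R}^R\Gamma_{\theta\sharp\hat F_k}(u;x,y_k)\,dx .
$$

Lemma 3 and the concavity of $L\mapsto L^{\underline p-1}$ give $\mathbb EZ\le p(q-1)D^{q-1}\bar L^{\underline p-1}n^{-\underline p/2}$.

The numbers $\omega_k=c_p\pi_k(DM_k)^{1-q}/\lambda$ sum to one. Convexity and Lemmas 1 and 2, applied with $F_k'=\hat F_k$, give

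$$
\lambda\Big(\mathrm{SW}_1(H,\bar F)-D\sum_k\omega_k\epsilon_k\Big)_+^q
\le\lambda\sum_k\omega_k\big(\mathrm{SW}_1(H,\bar F)-D\epsilon_k\big)_+^q\le Z+\zeta .
$$

Take $Y=(Z/\lambda)^{1/q}+D\sum_k\omega_k\epsilon_k$, and use (6) and Jensen's inequality.

*Case (c).* Since $\mathrm{SW}_1\le\mathrm{SW}_p$, condition (2) implies (3) with $(\lambda',p)$ in place of $(\lambda,q)$. The argument for (a) applies.

In all cases the likelihood bound follows from (5) and (6), because $z\mapsto e^{-wz}$ is $w$-Lipschitz on $[0,\infty)$. ∎

### A.4 Proof of Theorem 3

We use the two-point method (Tsybakov, 2009, Theorem 2.2). If two data laws have Kullback–Leibler divergence at most one, every estimator has, under one of them, expected error at least an absolute constant times the distance between the two targets. As $e^{-wz}$ is bi-Lipschitz on $[0,D^2]$, it suffices to separate the values of $\mathrm{SW}_2^2(\bar F,G)$.

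The projections of the uniform distribution on a ball of radius $r$ have density at most $d/(2r)$. This holds because the ball contains the double cone over its central section.

**Part (a).** Let all marginals have density $1+\epsilon x_1/R$ with respect to the uniform distribution on $B_R$, where $\epsilon\in\{0,(Kn)^{-1/2}\}$. Then $M_k\le d/R$. The marginals are log-concave, so $\bar L\le D$ by Proposition 5(c). The divergence between the two data laws is at most one. The barycenter is the common marginal, and for $G=\delta_{Re_1}$ the two values of $\mathrm{SW}_2^2(\bar F,G)$ differ by $2R^2/\{d(d+2)\sqrt{Kn}\}$. ∎

**Part (b).** We first confine the barycenter to small clusters around $\pm e_1,\dots,\pm e_d$. We then force the cluster masses to solve a linear system that doubles a perturbation at each of $m$ stages.

For $p=2$, dilations leave $\lambda$ unchanged, so we take $R=4$. Let $m$ be a large even integer, $d=2m+2$ and $K=2d+2$. The weights are $1/K$, and in this proof $\pi=3.14\ldots$. We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $d$. For a vector $u$, put $u(A)=\sum_{j\in A}u_j$. The total variation norm is $\|H-H'\|=|H-H'|(B_4)$. A distribution is *symmetric* if it is invariant under $x\mapsto-x$.

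*Step 1: the objective on symmetric distributions.* For $g\sim\mathcal N(0,I_d)$, put $\langle H,F\rangle=\mathbb E\int_0^1Q_{g\sharp H}Q_{g\sharp F}\,dt$. Then

$$
d\cdot\mathrm{SW}_2^2(H,F)=\int|x|^2\,dH+\int|x|^2\,dF-2\langle H,F\rangle. \tag{12}
$$

Let $T(a,v)=a\delta_v+a\delta_{-v}+(1-2a)\delta_0$ for $0<a\le\frac12$. Let $\mathsf m(dg,dz)=|g_1|\,\mathcal N(dg)\,dz$ on $\mathbb R^d\times(0,\infty)$, and define

$$
\psi_j(x)=\mathbb E|g_j|\,|g^\top x|,\qquad \Lambda(a,H)=\int\min\{a,\,H(g^\top x>z)\}\,d\mathsf m .
$$

For symmetric $H$ we have $\int_{1-a}^1Q_{g\sharp H}\,dt=\int_0^\infty\min\{a,H(g^\top x>z)\}\,dz$. Hence, for $\beta>0$,

$$
\langle H,T(\tfrac12,\beta e_j)\rangle=\beta\int\psi_j\,dH,\qquad\langle H,T(a,\beta e_1)\rangle=2\beta\Lambda(a,H). \tag{13}
$$

Each $\psi_j$ is 1-Lipschitz and positively homogeneous. For a unit vector $\omega$, the formula for the absolute product moment of a bivariate normal gives

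$$
\psi_j(\omega)=\tfrac2\pi\Big(\sqrt{1-\omega_j^2}+\omega_j\arcsin\omega_j\Big)=\tfrac2\pi\Big(1+\tfrac{\omega_j^2}2+\tfrac{\omega_j^4}{24}+\cdots\Big),
$$

where all coefficients are nonnegative. Put $b_d=\sum_j\psi_j(e_1)=1+2(d-1)/\pi$. Comparing the series term by term,

$$
b_d-\sum_j\psi_j(\omega)\ge\frac{1-\sum_j\omega_j^4}{12\pi}\ge\frac{1-\|\omega\|_\infty}{12\pi}.
$$

Let $\mathcal Z=\{\pm e_1,\dots,\pm e_d\}$. For $\tau\ge0$ we have $\operatorname{dist}(\tau\omega,\mathcal Z)^2=(\tau-1)^2+2\tau(1-\|\omega\|_\infty)$. Therefore

$$
U(x):=|x|^2+1-\frac2{b_d}\sum_j\psi_j(x)\ge\frac{\operatorname{dist}(x,\mathcal Z)^2}{40d},\qquad U=0\text{ on }\mathcal Z. \tag{14}
$$

This also gives the example mentioned after Proposition 1. For the $d$ equally weighted marginals $T(\frac12,(d/b_d)e_j)$, symmetrizing $H$ does not increase the convex objective. So every symmetric distribution on $\mathcal Z$ is a barycenter. The planar version of this configuration is used for other purposes in NNM (Remark 2) and Carlier et al. (2024).

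*Step 2: a doubling system.* Let $S_0=\{1\}$ and $S_i=\{2i,2i+1\}$ for $1\le i\le m$. Let $\mathcal A$ consist of the $2m$ sets $S_{i-1}\cup\{j\}$ with $1\le i\le m$ and $j\in S_i$. Put $\rho(u)=\sum_{A\in\mathcal A}|u(A)|$.

Let $\xi$ be constant on each $S_i$ with $\xi(S_i)=(-2)^{i-m}$, and choose $\xi_d$ so that $\sum_j\xi_j=0$. Then $\rho(\xi)=0$, $\xi_1=2^{-m}$ and $\|\xi\|_1\le4$. We claim that if $\sum_ju_j=0$ and $s=u(S_m)$, then

$$
|u_1-2^{-m}s|\le\rho(u),\qquad\|u-s\xi\|_1\le8\rho(u). \tag{15}
$$

Subtracting $s\xi$, we may assume $s=0$. The two values $u(A)$ at stage $i$ add up to $2u(S_{i-1})+u(S_i)$. Taking absolute values and summing over $i$ gives $\sum_{i<m}|u(S_i)|\le\rho(u)$. Thus $|u_1|\le\rho(u)$ and $\sum_{j=2}^{d-1}|u_j|\le3\rho(u)$. The zero sum then gives $|u_d|\le4\rho(u)$, which proves (15).

Next choose $\mu^0\in[0.4/d,\,0.6/d]^d$ with sum $\frac12$ such that

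$$
|\mu^0(A)-\mu^0(A')|\ge d^{-7}/48\quad\text{whenever }1\le|A|\le3\text{ and }A'\ne A. \tag{16}
$$

To find it, draw $y_j$ independently and uniformly from $[1,1.2]$. If $|A'|\ne|A|$, then $|y(A)-y(A')|\ge0.4$. There are at most $d^6$ remaining pairs, and each has $|y(A)-y(A')|<d^{-6}/20$ with probability at most $d^{-6}/2$. Take an outcome avoiding these events and set $\mu^0=y/(2\sum_jy_j)$.

Put $\sigma=d^{-8}$ and $\mathcal I=\{\mu^0+s\xi:|s|\le\sigma\}$. All vectors in $\mathcal I$ are positive with sum $\frac12$.

*Step 3: the marginals.* Let $A(g,z)=\{j:|g_j|>z\}$. For nonempty $A$, put $c_A=\mathsf m\{A(g,z)=A\}$. Then $\sum_Ac_A=\mathbb E|g_1|\|g\|_\infty\le\sqrt d$.

For $|A|\le3$ we have $c_A\ge cd^{-4}$ with an absolute $c>0$. Indeed, the values of $z$ with $\mathbb P(|g_1|>z)\in[1/(2d),1/d]$ form an interval of length at least $1/(2d)$. On it, independence bounds $\mathbb E[|g_1|\mathbf 1\{A(g,z)=A\}]$ below by a constant times $d^{-3}$.

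With all sums over nonempty sets, define $\Lambda_0(a,\mu)=\sum_{A'}c_{A'}\min\{a,\mu(A')\}$. For $1\le|A|\le3$, define the linear function

$$
\Lambda_A(a,\mu)=\frac{c_A}2\{a+\mu(A)\}+\sum_{\mu^0(A')<\mu^0(A)}c_{A'}\mu(A')+\sum_{\mu^0(A')>\mu^0(A)}c_{A'}\,a .
$$

Comparing term by term,

$$
\Lambda_A(a,\mu)-\Lambda_0(a,\mu)\ge\frac{c_A}2|\mu(A)-a|. \tag{17}
$$

Equality holds if $\mu\in\mathcal I$ and $|a-\mu^0(A)|\le\sigma$, by (16) and $5\sigma<d^{-7}/48$.

For $|\alpha|\le2^{-m}\sigma$, consider the following $2m+3$ triples $(A,a,\gamma)$:

$$
(A,\ \mu^0(A),\ 2)\ \text{ for }A\in\mathcal A,\qquad(S_m,\ \mu^0(S_m)\pm\sigma,\ 1),\qquad(S_0,\ \mu^0_1+\alpha,\ 1).
$$

Let $\chi_j(H)=(\int\psi_j\,dH-2/\pi)/(2-4/\pi)$, and let $F_0$ be uniform on the unit ball. For $|t|\le1$ and a small $\eta>0$, define on symmetric distributions

$$
\Psi_{t,\alpha}(H)=\sum_{(A,a,\gamma)}\frac{2\gamma}{c_A}\big\{\Lambda_A(a,\chi(H))-\Lambda(a,H)\big\}-t\sum_{j\in S_m}\chi_j(H)-\frac{\langle H,F_0\rangle}{1000d},
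$$

$$
\mathcal J_{t,\alpha}(H)=\int U\,dH+\eta\,\Psi_{t,\alpha}(H).
$$

By (12) and (13), $\mathcal J_{t,\alpha}$ equals $d\cdot J$ plus a term independent of $H$, for the following $K$ marginals:

- $T(a,\frac{K\eta\gamma}{2c_A}e_1)$ for each triple;
- the uniform distribution on the centered ball of radius $K\eta/(2000d)$;
- $T(\frac12,\beta_je_j)$ for $j\le d$, where $-2\beta_j/K$ is the total coefficient of $\int\psi_j\,dH$ in $\mathcal J_{t,\alpha}$.

We have $|\beta_j-K/b_d|\le\eta\,\mathrm{poly}$ and $2\le K/b_d\le3.5$. We will take $\eta$ to be a sufficiently small fixed power of $1/d$. Then all marginals lie in $\mathcal P(B_4)$, and the uniform marginal gives $\lambda\ge1/\mathrm{poly}$.

Only the marginal of the last triple depends on $\alpha$. By Proposition 1 the barycenter $H_{t,\alpha}$ is unique. It is therefore symmetric, and it minimizes $\mathcal J_{t,\alpha}$.

*Step 4: reduction to cluster masses.* For $r<\frac12$, call $H$ *clustered* if it is symmetric and supported within distance $r$ of $\mathcal Z$. Let $\mu_j(H)$ be its mass within distance $r$ of $e_j$.

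On clustered distributions, $\chi_j(H)-\mu_j(H)$ is the integral of a fixed function bounded by $2r$. Moreover, $H(g^\top x>z)=\mu(H)(A(g,z))$ outside the set

$$
\mathcal B=\big\{(g,z):\min_j\big||g_j|-z\big|\le r|g|\big\},\qquad\mathsf m(\mathcal B)\le2d^{3/2}r .
$$

We also have $|\langle H,F_0\rangle-\langle H',F_0\rangle|\le d\cdot\mathrm{SW}_1(H,H')\le4d\|H-H'\|$.

Obtain $P_{t,\alpha}(\mu)$ from $\Psi_{t,\alpha}$ by replacing $\chi(H)$ with $\mu$, replacing $\Lambda(a,H)$ with $\Lambda_0(a,\mu)$, and dropping the last term. Put $E_{t,\alpha}(H)=\Psi_{t,\alpha}(H)-P_{t,\alpha}(\mu(H))$. The preceding bounds show that $E_{t,\alpha}(H)$ is Lipschitz in $(H,\alpha)$ with constant $r\,\mathrm{poly}+0.004$. Fix $r=1/\mathrm{poly}$ so small that $\mathsf m(\mathcal B)\le c_{S_m}/2$ and, for clustered $H,H'$,

$$
|E_{t,\alpha}(H)-E_{t,\alpha'}(H')|\le\tfrac1{100}\big(\|H-H'\|+|\alpha-\alpha'|\big). \tag{18}
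$$

On all symmetric distributions in $\mathcal P(B_4)$, $\Psi_{t,\alpha}$ is $d^{C_0}$-Lipschitz in total variation for an absolute $C_0$. Here we use that $\psi_j\le4$ and that the integrand of $\Lambda$ vanishes for $z\ge4|g|$. Fix $\eta=1/\mathrm{poly}$ small enough for Step 3 and with $\eta<r^2/(80d^{C_0+1})$.

Suppose $H_{t,\alpha}$ had positive mass farther than $r$ from $\mathcal Z$. By (14), moving that mass symmetrically to $\pm e_1$ would decrease $\mathcal J_{t,\alpha}$. So $H_{t,\alpha}$ is clustered.

*Step 5: the masses solve the system exactly.* Let $H=H_{t,\alpha}$ and $\mu=\mu(H)$, and take any $\mu'\in\mathcal I$. Construct a clustered $H'$ with masses $\mu'$ by scaling down the clusters that are too heavy and adding atoms at $\pm e_j$ to the others. Then $\int U\,dH'\le\int U\,dH$ and $\|H-H'\|=2\|\mu-\mu'\|_1$. Optimality of $H$ and (18) give

$$
P_{t,\alpha}(\mu)-P_{t,\alpha}(\mu')\le\tfrac1{50}\|\mu-\mu'\|_1. \tag{19}
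$$

Write $u=\mu-\mu^0$ and $s=u(S_m)$. By (17),

$$
P_{t,\alpha}(\mu)\ge2\rho(u)+2\max\{|s|,\sigma\}+|u_1-\alpha|-t\,\mu(S_m), \tag{20}
$$

with equality for vectors in $\mathcal I$. Let $s'$ be the point of $[-\sigma,\sigma]$ nearest to $s$, and take $\mu'=\mu^0+s'\xi$. By (20) and (15),

$$
P_{t,\alpha}(\mu)-P_{t,\alpha}(\mu')\ge\rho(u)+\tfrac12|s-s'|\ge\tfrac18\|\mu-\mu'\|_1 .
$$

Together with (19), this forces $\mu=\mu'$. For $t=\pm1$, the same comparison with $\mu'=\mu^0+t\sigma\xi$ then gives $s=t\sigma$. In summary,

$$
\mu(H_{t,\alpha})=\mu^0+s(t,\alpha)\,\xi,\qquad|s(t,\alpha)|\le\sigma,\qquad s(\pm1,\alpha)=\pm\sigma. \tag{21}
$$

We also need a crude continuity bound. Integrating the difference of the half-space masses against $\mathsf m$ over $\{A(g,z)=S_m\}\setminus\mathcal B$ gives

$$
\tfrac12c_{S_m}|s(t,\alpha)-s(t,\alpha')|\le d\cdot\mathrm{SW}_1(H_{t,\alpha},H_{t,\alpha'}).
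$$

The one marginal that changes moves by at most $8|\alpha-\alpha'|$ in $\mathrm{SW}_1$. So (4) yields an absolute $C_1$ with

$$
|s(t,\alpha)-s(t,\alpha')|\le d^{C_1}|\alpha-\alpha'|^{1/2}. \tag{22}
$$

*Step 6: two close problems with distant barycenters.* Put

$$
I=\Big\lfloor\frac{2^m\sigma}{2d^{2C_1}}\Big\rfloor,\qquad\delta=\frac{2\sigma}I,\qquad\epsilon=2^{-m}\delta .
$$

For large $m$ we have $d^{C_1}\sqrt\epsilon\le\delta/2$ and $\epsilon\le8d^{2C_1}4^{-m}$. For $0\le i\le I$, let $x_i=-\sigma+i\delta$, $\alpha_i=2^{-m}x_i$ and $s_i(t)=s(t,\alpha_i)$. By (22), $|s_{i+1}(t)-s_i(t)|\le\delta/2$. For $i<I$, define

$$
\varphi_i(t)=\eta^{-1}\big(\min\mathcal J_{t,\alpha_{i+1}}-\min\mathcal J_{t,\alpha_i}\big).
$$

The difference $\Psi_{t,\alpha_{i+1}}(H)-\Psi_{t,\alpha_i}(H)$ is at most $\varphi_i(t)$ at $H=H_{t,\alpha_{i+1}}$, and at least $\varphi_i(t)$ at $H=H_{t,\alpha_i}$. By (18), (21) and equality in (20),

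$$
s_{i+1}(t)\le x_i\ \Rightarrow\ \varphi_i(t)\ge0.99\epsilon,\qquad s_i(t)\ge x_{i+1}\ \Rightarrow\ \varphi_i(t)\le-0.99\epsilon. \tag{23}
$$

In particular, $\varphi_i(-1)\ge0.99\epsilon$ and $\varphi_i(1)\le-0.99\epsilon$.

Let $\mathcal T_i=\{t\in[-1,1]:|\varphi_i(t)|<\epsilon/2\}$. If $t\in\mathcal T_i$, then (23) gives $s_i(t)-x_i\in(-\delta/2,\delta)$. For fixed $t$, the sequence $s_i(t)-x_i$ decreases by at least $\delta/2$ at each step. So each $t$ lies in at most three sets $\mathcal T_i$, and some $\mathcal T_i$ has Lebesgue measure at most $6/I$.

The function $t\mapsto\eta^{-1}\min\mathcal J_{t,\alpha}$ is a minimum of affine functions with bounded slopes. It is therefore Lipschitz, with derivative $-\sum_{j\in S_m}\chi_j(H_{t,\alpha})$ almost everywhere. For the index $i$ just found, $\varphi_i$ falls by $\epsilon$ over an interval of length at most $6/I$. Hence, for some $t$, the barycenters $H=H_{t,\alpha_i}$ and $H'=H_{t,\alpha_{i+1}}$ satisfy

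$$
\Big|\sum_{j\in S_m}\{\chi_j(H)-\chi_j(H')\}\Big|\ge\frac{\epsilon I}6=\frac{2^{-m}\sigma}3 .
$$

So $|\int\psi_j\,d(H-H')|\ge2^{-m}\sigma/9$ for some $j\in S_m$. By (12) and (13),

$$
d\cdot\big\{\mathrm{SW}_2^2(H,T(\tfrac12,e_j))-\mathrm{SW}_2^2(H,\delta_0)\big\}=1-2\int\psi_j\,dH,
$$

and likewise for $H'$. For one of the responses $G\in\{\delta_0,\,T(\frac12,e_j)\}$, it follows that

$$
|\mathrm{SW}_2^2(H,G)-\mathrm{SW}_2^2(H',G)|\ge\frac{2^{-m}\sigma}{9d}. \tag{24}
$$

*Step 7: testing.* The two problems differ only in that one marginal $T(a,v)$ is replaced by $T(a+\epsilon,v)$, where $a$ is of order $1/d$. Bounding the divergence by the $\chi^2$ distance, the two data laws have divergence at most

$$
n\Big(\frac{2\epsilon^2}a+\frac{4\epsilon^2}{1-2a}\Big)\le n\,d^{C_2}16^{-m}
$$

for an absolute $C_2$. Let $m$ be the smallest positive even integer for which the right side is at most one. Then $m$ is of order $\log n$, and minimality gives $2^{-m}\ge n^{-1/4}/\mathrm{poly}$. Since $\lambda\ge1/\mathrm{poly}$, (24) and the two-point method complete the proof. ∎

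### A.5 Proof of Theorem 4

Let $\mathcal L_i(\vartheta)$ and $\hat{\mathcal L}_i(\vartheta)$ be the exact and plug-in losses of unit $i$. Both lie in $[0,D^p]$. Take a net of $\Theta$ with mesh $\delta=N^{-q/2}$ and cardinality polynomial in $N$.

Suppose $|\vartheta-\vartheta'|\le\delta$. By Assumption 1 and (5), the barycenter objectives at $\vartheta$ and $\vartheta'$ differ uniformly by $\mathcal O(\delta)$, for both exact and empirical marginals. Thus (3) gives $|\mathcal L_i(\vartheta)-\mathcal L_i(\vartheta')|\le CN^{-1/2}$.

Moreover, every empirical barycenter at $\vartheta$ minimizes the empirical objective at $\vartheta'$ up to $\mathcal O(\delta)$. Let $Y_i(\vartheta')$ be the variable in (11) for unit $i$ at $\vartheta'$. By (11) and (5),

$$
|\hat{\mathcal L}_i(\vartheta)-\mathcal L_i(\vartheta')|\le Z_i(\vartheta')+CN^{-1/2},
$$

where

$$
Z_i(\vartheta')=\min\big\{D^p,\ pD^{p-1}\big(Y_i(\vartheta')+\mathrm{SW}_1(\hat G_i,G_i)\big)\big\}.
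$$

The $Z_i(\vartheta')$ are i.i.d. and bounded. Conditioning on the unit shows that their mean is at most $Cr_n$.

Apply Hoeffding's inequality to the averages of $Z_i(\vartheta')$ and of $\mathcal L_i(\vartheta')$, and take a union bound over the net. For a large constant $C'$ and all large $N$, with probability at least $1-N^{-2}$,

$$
\sup_\vartheta\Big|\frac1N\sum_i\hat{\mathcal L}_i(\vartheta)-\mathcal R(\vartheta)\Big|\le\tau_N:=C'\big\{\sqrt{\log N/N}+r_n\big\}.
$$

By the Borel–Cantelli lemma, this holds for all large $N$ almost surely.

On the ball of radius $\delta$ around $\vartheta_0$ we have $\mathcal R\le\mathcal R^\star+\tau_N$, so the average plug-in loss there is at most $\mathcal R^\star+2\tau_N$. On $\{\mathcal R>\mathcal R^\star+4\tau_N\}$ it exceeds $\mathcal R^\star+3\tau_N$. The posterior mass of the latter set is therefore at most $e^{-wN\tau_N}/(c\delta^a)$, which tends to zero. For exact observations, take $Z_i=0$. ∎

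### A.6 Proof of Proposition 5

(a) If $\pi_k>0$ and $A_k\ne0$ for some $k$, then $F_k$ has no atoms and Proposition 1 applies. Otherwise $J(H)$ is a positive multiple of $\int\sum_k\pi_k|x-b_k|^p\,dH(x)$. The integrand is strictly convex, so the minimizer is a unique point mass.

(b) We have $M(\theta\sharp F_k)\le M_0/|A_k^\top\theta|$. In suitable orthonormal coordinates, $|A_k^\top\theta|\ge s_2(A_k)(\theta_1^2+\theta_2^2)^{1/2}$. For a standard Gaussian vector $g$, the length and the direction are independent, so

$$
\mathbb E_\theta(\theta_1^2+\theta_2^2)^{-1/2}=\frac{\mathbb E(g_1^2+g_2^2)^{-1/2}}{\mathbb E|g|^{-1}}\le2\sqrt d .
$$

(c) In the log-concave case, each $\nu=\theta\sharp F_k$ is either a point mass, with $L(\nu)=0$, or has a log-concave density $f$. In the second case $f\circ Q_\nu$ is concave on $(0,1)$ (Bobkov, 1996), and its supremum is at least $1/D$. Hence $f(Q_\nu(s))\ge s(1-s)/D$, which gives $L(\nu)\le D$.

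In the Cheeger case, let $a=\operatorname{Lip}(f_k)$, which we may assume positive, and $V=V_{\theta\sharp F_k}$. Applying the inequality to the sets $\{\theta^\top f_k\le z\}$ gives $V'\ge(\iota/a)V(1-V)$ almost everywhere. So the monotone function $\operatorname{logit}V$ has derivative at least $\iota/a$ almost everywhere on $\{0<V<1\}$. Integrating over $[Q_{\theta\sharp F_k}(s),Q_{\theta\sharp F_k}(t))$, where $s\le V<t$, gives $L(\theta\sharp F_k)\le a/\iota$. ∎
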